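# Functional Neural Networks with Affine Weights: Sharp Approximation Rates for One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional neural networks of (Guss, 2015) replace a layer of neurons by a continuum, with weights that are polynomials in the neuron's index. We ask how well one such hidden layer with $W$ coefficients can approximate functions of Hölder smoothness $r$ on $[0,1]^d$. For the scalar index that Guss uses, with tanh or ReLU activation and coefficients of size $2^{\mathrm{poly}(W)}$, we prove that the worst-case error is at least of order $(W\log W)^{-r/d}$. For tanh this is sharp up to the logarithm.

We then spend the same number of coefficients on the dimension of the index, keeping every weight of degree one. The error falls to $O(W^{-2r/d})$ for a class of activations that includes tanh, ReLU and the threshold function, again with coefficients of size $2^{\mathrm{poly}(W)}$. Discrete ReLU networks reach this rate only with unbounded depth. For piecewise polynomial activations we prove a matching lower bound with unrestricted coefficients. For tanh we prove it with coefficients up to doubly exponential in the index dimension.

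Finally, for piecewise polynomial activations that are not polynomials, a hidden layer with affine weights on $[0,1]^k$ has VC dimension $\Theta(dk^2)$ for large $k$. For fixed $d$ this is quadratic in $W$. All of these results count parameters, and do not bound the cost of evaluation.

## 1 Introduction

Universal approximation says that some choice of weights will do. To compare two architectures we must also know how many weights each of them needs. We first recall what is known for discrete networks.

### 1.1 Discrete Neural Networks

For $r>0$, let $\mathcal H^r$ consist of the functions on $[0,1]^d$ whose derivatives of order at most $\lceil r\rceil-1$ are bounded by $1$, those of top order being Hölder with exponent $r-\lceil r\rceil+1$ and constant $1$.

**Definition 1.1.1.** *We call*
$$E(\mathcal G)=\sup_{f\in\mathcal H^r}\ \inf_{F\in\mathcal G}\|f-F\|_\infty$$
*the error of a class $\mathcal G$ of functions on $[0,1]^d$. Its VC dimension $\mathrm{VC}(\mathcal G)$ is the largest size of a finite set all of whose subsets are cut out by sets $\{F>0\}$ with $F\in\mathcal G$.*

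One hidden layer of tanh neurons with $W$ weights has error $O(W^{-r/d})$ (Mhaskar, 1996). With a piecewise polynomial activation, no fixed depth improves this exponent, because the VC dimension is $O(W\log W)$ (Bartlett, Maiorov and Meir, 1998).

When the depth may grow, the VC dimension can be quadratic (Koiran and Sontag, 1997). The optimal error for ReLU then has order $W^{-2r/d}$ (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023). Faster rates are possible with specially designed activations (Maiorov and Pinkus, 1999) or with nested reuse of subnetworks (Zhang, Shen and Yang, 2022). We keep a standard activation and a single hidden layer.

### 1.2 Functional Neural Networks

**Definition 1.2.1.** *We say that $F\in\mathcal F(k,n)$ if*
$$F(x)=\int_{[0,1]^k}a(t)\,g\big(w(t)\cdot x+b(t)\big)\,dt,\tag{1.2.1}$$
*where $g$ is the activation and $a,w_1,\dots,w_d,b$ are polynomials of total degree at most $n$. We write $F\in\mathcal F(k,n;B)$ if all their coefficients have modulus at most $2^B$.*

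This is Guss's network with one hidden layer and a linear scalar output, applied to the step function with values $x_1,\dots,x_d,1$. His Section 2.1 permits indices of any dimension, while his Definition 2.3.1 and his algorithms take $k=1$.

### 1.3 The Research Question

The classes $\mathcal F(1,n)$ and $\mathcal F(n,1)$ both have $W=(d+2)(n+1)$ coefficients. So we ask: **how far can approximation by polynomial weights be pushed, and does it matter whether the coefficients are spent on degree or on dimension?**

It matters by a factor of two in the exponent. For tanh, and any sufficiently large constant $C$, we prove
$$(n\log n)^{-r/d}\lesssim E\big(\mathcal F(1,n;n^C)\big)\lesssim n^{-r/d},\qquad E\big(\mathcal F(n,1;n^C)\big)\asymp n^{-2r/d}.$$
Section 2 constructs the affine networks. Section 3 proves the lower bounds and treats the scalar index. We know of no earlier result giving quadratic VC dimension, or the exponent $2r/d$, with one hidden layer and a standard activation.

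Constants may depend on $g,d,r$ unless we say otherwise. We write $\mathrm{poly}(\cdot)$ for a quantity bounded by a fixed polynomial in the listed arguments.

## 2 Affine Functional Neural Networks

Le Roux and Bengio (2007) studied weights that are piecewise affine in a scalar index. We use a single affine piece on a cube. Equivalently, (1.2.1) is the mean output of one neuron whose weights are perturbed by $k$ independent uniform variables.

The closest idea to ours comes from complexity theory. Dyer and Frieze (1988) showed that volumes of cubes cut by half-spaces encode counts of knapsack solutions. We turn that phenomenon into an approximation scheme. We also use the usual reduction of a $0$–$1$ system to one knapsack equation (Karp, 1972), the square-root tables of threshold circuit synthesis (Nechiporuk, 1964), and the coding of smooth functions by differences (Kolmogorov and Tikhomirov, 1959).

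### 2.1 The Core Idea

Let $G^{[m]}$ denote an $m$-fold primitive of a locally bounded Borel function $G$. If $\ell_1,\dots,\ell_m\ne0$, then integrating one variable at a time gives
$$\int_{[0,1]^m}G(z+t\cdot\ell)\,dt=\frac1{\ell_1\cdots\ell_m}\sum_{s\in\{0,1\}^m}(-1)^{m-|s|}\,G^{[m]}(z+s\cdot\ell).\tag{2.1.1}$$
Thus an affine layer behaves like $2^m$ neurons, one at each vertex of the cube, whose activation has been integrated $m$ times. We will undo these integrations using the output weight. Large biases will then silence all but a prescribed set of vertices.

Write $\Delta G(z)=G(z+1)-G(z)$.

**Definition 2.1.1.** *We say that a locally bounded Borel function $g$ is admissible if, for some $p\ge0$, the function $\psi=\Delta^pg$ is not almost everywhere zero and satisfies $|\psi(z)|\le C(1+|z|)^{-2}$. We then put $\varphi(z)=\int_0^1\psi(z+v)\,dv$.*

The function $\varphi$ is Lipschitz and has the same decay. Its Fourier transform is that of $\psi$ times a factor with isolated zeros, so $\varphi\not\equiv0$.

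The activations tanh, logistic, arctangent, softplus and GELU are admissible. So is every piecewise polynomial $g$, always understood to have finitely many pieces, that is not almost everywhere a polynomial. Indeed, for $p$ above the degree, $\psi$ is bounded with compact support. If $\psi$ vanished, the recurrence $\Delta^pg=0$ would propagate the leftmost piece over the whole line.

Our first lemma shows that an affine output weight can differentiate to any odd order.

**Lemma 2.1.2.** *For every $q\ge1$ there are numbers $a_1,\dots,a_q$ and a function $K$ on $[-q^2,q^2]$, with $\int K=1$ and $\sum|a_i|+\|K\|_1\le2^{\mathrm{poly}(q)}$, having the following property. If $u$ is uniform on $[-1,1]^q$, $G\in C^{2q-1}(\mathbb R)$ and $h>0$, then*
$$\mathbb E\Big[\Big(\sum_i a_iu_i\Big)\,G\Big(z+h\sum_i i\,u_i\Big)\Big]=h^{2q-1}\int K(y)\,G^{(2q-1)}(z+hy)\,dy.\tag{2.1.2}$$

*Proof.* Put $M(\xi)=\mathbb Ee^{\xi u_1}=\sinh\xi/\xi$. Near zero,
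$$\frac{M'(\xi)}{M(\xi)}=\coth\xi-\frac1\xi=\sum_{j\ge1}\gamma_j\xi^{2j-1},\qquad\gamma_j=(-1)^{j-1}\frac{2\zeta(2j)}{\pi^{2j}}\ne0.$$
Choose the $a_i$ so that $\sum_ia_i\,i^{2j-1}$ equals $0$ for $1\le j<q$ and $1/\gamma_q$ for $j=q$. This is a Vandermonde system in the nodes $i^2$, and Cramer's rule gives $|a_i|\le2^{\mathrm{poly}(q)}$.

Define a signed measure $\kappa$ on $[-q^2,q^2]$ by $\int G\,d\kappa=\mathbb E[(\sum a_iu_i)\,G(\sum i\,u_i)]$. By independence,
$$\int e^{\xi y}\,d\kappa(y)=\prod_iM(i\xi)\cdot\sum_ia_i\frac{M'(i\xi)}{M(i\xi)}=\xi^{2q-1}+O(\xi^{2q+1}).$$
Hence $\kappa$ annihilates polynomials of degree below $2q-1$ and gives $y^{2q-1}/(2q-1)!$ the value $1$.

Taylor's formula at $-q^2$ now yields $\int G\,d\kappa=\int KG^{(2q-1)}$, where
$$K(v)=\int_{y>v}\frac{(y-v)^{2q-2}}{(2q-2)!}\,d\kappa(y).$$
This formula bounds $\|K\|_1$. Taking $G=y^{2q-1}/(2q-1)!$ gives $\int K=1$. Translation and scaling give (2.1.2). □

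**Definition 2.1.3.** *We call a list of linear equations in unknown bits $s\in\{0,1\}^m$ a system of size $m$. It has height $H$ if $H\ge m$, there are at most $H$ equations, and all coefficients and right-hand sides are integers of modulus at most $2^H$.*

**Theorem 2.1.4.** *Let $g$ be admissible, and let $\mathcal S$ be the solution set of a system of size $m$ and height $H$. Let $\lambda_0,\dots,\lambda_m$ be affine functions on $\mathbb R^d$ with coefficients of modulus at most $2^H$, and let $0<c\le2^H$. Then there is $F\in\mathcal F(k,1;B)$, with $k\le3m+C_g$ and $B=\mathrm{poly}(d,H)$, such that on $[0,1]^d$*
$$\Big|F(x)-c\sum_{s\in\mathcal S}(-1)^{s_1}\varphi\Big(\lambda_0(x)+\sum_{j=1}^ms_j\lambda_j(x)\Big)\Big|\le2^{-H}.\tag{2.1.3}$$
*For fixed $g$, $m$ and $\lambda_0,\dots,\lambda_m$, the dimension $k$ and the weight $w(t)$ do not depend on the system, and $a(t)$ depends on it only through a positive factor.*

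*Proof.* We first normalize the system. For each $j$, add a bit $s_j'$ and the equation $s_j+s_j'=1$. Add a bit $s_1''$ with $s_1+s_1''=1$. If necessary, add one more bit and an equation setting it to zero, so that the new size $m'\le2m+2$ makes $m'+p$ odd. Put $\lambda_j=0$ for the new bits.

Each old solution extends uniquely, and the extension has $m+1-s_1$ ones. Thus on solutions
$$(-1)^{m'-|s|}=\epsilon\,(-1)^{s_1},\qquad\epsilon=(-1)^{m'-m-1}.$$
Finally, append the sum of all the new equations. Every unknown has a positive coefficient in this last equation.

Write the equations, in order, as $\sum_{j\ge1}A_{ej}s_j=A_{e0}$. Put
$$R=1+2\max_e\sum_{j\ge0}|A_{ej}|,\qquad c_j=\sum_eR^eA_{ej}.$$
An integer written in base $R$ with digits of modulus below $R/2$ has the sign of its leading nonzero digit. Consequently $c_j\ge1$ for $j\ge1$, and $s$ is a solution exactly when $\sum_{j\ge1}c_js_j=c_0$.

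We now define the network. Let $2q-1=m'+p$. For large $\Lambda$ put
$$\ell_0(x)=-\Lambda c_0+\lambda_0(x),\qquad\ell_j(x)=\Lambda c_j+\lambda_j(x)\quad(j\ge1).$$
The index is $(t,v,u)\in[0,1]^{m'}\times[0,1]^{p+1}\times[-1,1]^q$, with uniform probability measure. This box is an affine image of $[0,1]^k$, where $k=\frac32(m'+p+1)$. The input to the activation and the output weight are, respectively,
$$\ell_0(x)+\sum_{j\ge1}t_j\ell_j(x)+\sum_iv_i+h\sum_ii\,u_i
\qquad\text{and}\qquad
\epsilon c\,h^{1-2q}\prod_{j\ge1}(\Lambda c_j)\cdot\sum_ia_iu_i.$$
Both are affine in the index. The last sentence of the theorem can be read off from them.

Integrate over $t$ and $v$ by (2.1.1), and then over $u$ by (2.1.2). The first step produces $\Delta^{p+1}g^{[m'+p+1]}$, whose derivative of order $2q-1=m'+p$ is $\Delta^{p+1}g^{[1]}=\varphi$. We obtain the exact identity
$$F(x)=\epsilon c\prod_{j\ge1}\frac{\Lambda c_j}{\ell_j(x)}\sum_{s\in\{0,1\}^{m'}}(-1)^{m'-|s|}\,\varphi_h\Big(\ell_0(x)+\sum_js_j\ell_j(x)\Big),\tag{2.1.4}$$
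where $\varphi_h(z)=\int K(y)\varphi(z+hy)\,dy$.

Put $D=(m+1)(d+1)2^H$, so that $\sum_j|\lambda_j(x)|\le D$, and take $\Lambda\ge2D$. Then:

- The product in (2.1.4) is $1+O(D/\Lambda)$.
- We have $\|\varphi_h-\varphi\|_\infty\le C_ghq^2\|K\|_1$.
- At a solution, the multiples of $\Lambda$ cancel, leaving the argument in (2.1.3).
- At any other vertex the argument has modulus at least $\Lambda/2$, so $\varphi$ is $O(\Lambda^{-2})$ there.

The total error is therefore at most $C_g2^{H+m'}(hq^2\|K\|_1+D/\Lambda)$. It is below $2^{-H}$ for suitable $h^{-1},\Lambda\le2^{\mathrm{poly}(d,H)}$. These choices give the stated bound on $B$. □

The index dimension depends only on the number of unknowns. Further equations enlarge the biases but add no parameters. Since $m$ equations in $m$ unknowns have $m^2$ coefficients, there is room for a quadratic amount of data.

### 2.2 Storing Tables

We say that a system *computes* a map $T$ on a set $Z$ of bit strings if its solutions correspond bijectively to the elements $z\in Z$, with $z$ and $T(z)$ appearing in designated unknowns. Such systems compose by taking the union of their equations.

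The equation
$$x+y+2z+z'=3\tag{2.2.1}$$
has exactly one solution in bits $z,z'$ for each pair of bits $x,y$, and in it $z=1-xy$. Since this gate is universal, a Boolean circuit with $S$ gates and inputs is computed by a system of size and height $O(S)$.

**Lemma 2.2.1.** *Given a table of $J$ words of $L$ bits, the map from addresses to words, after padding with zero words, is computed by a system of size and height $O(\sqrt{JL}+L)$. The list of unknowns depends only on $J$ and $L$.*

*Proof.* Put $Q=\lceil\sqrt{J/L}\,\rceil$ and $P=\lceil J/Q\rceil$. For $0\le e<P$ and $0\le l<Q$, let $T_{eli}$ be bit $i$ of the word at address $Qe+l$. Introduce bits $u_e,v_l,y_{li}$ and the binary digits of the address, subject to
$$\sum_eu_e=\sum_lv_l=1,\qquad\text{address}=Q\sum_ee\,u_e+\sum_ll\,v_l,\qquad y_{li}=\sum_eT_{eli}\,u_e.$$
Compute $z_{li}=1-y_{li}v_l$ by (2.2.1), and set output bit $i$ equal to $\sum_l(1-z_{li})$. Each address below $PQ$ gives exactly one solution, with the correct output, and other addresses give none. The size and height are $O(P+QL)$. □

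**Theorem 2.2.2.** *If $g$ is admissible, then $\mathrm{VC}(\mathcal F(k,1))\ge c\,dk^2$ for all $d\ge1$ and $k\ge k_0$. The constants $c>0$ and $k_0$ depend only on $g$.*

*Proof.* First let $d=1$. Store bits $\sigma_0,\dots,\sigma_{M-1}$ in a system of size $O(\sqrt M)$, with the output bit as $s_1$. Fix $z_0$ with $\varphi(z_0)\ne0$. The address is linear in the unknowns, so Theorem 2.1.4 approximates
$$\sum_j(-1)^{\sigma_j}\varphi\big(z_0+D(Mx-j)\big)$$
as closely as we like. At $x=j/M$ this sum is $(-1)^{\sigma_j}\varphi(z_0)+O(D^{-2})$. For large $D$ we therefore obtain every sign pattern on these $M$ points, with $k=O(\sqrt M)$.

For general $d$, take $d$ such networks realizing any $d$ patterns. After positive rescaling they share $a(t)$ and $w(t)$, and differ only in their biases $b_1(t),\dots,b_d(t)$. Feed the activation with
$$w(t)x_1+b_1(t)+\sum_{i=2}^dx_i\big(b_i(t)-b_1(t)\big).$$
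This realizes the first pattern at the points $(j/M)e_1$ and the $i$th pattern at the points $(j/M)e_1+e_i$. Hence $dM$ points are shattered. Since $\mathcal F(k,1)$ increases with $k$, the theorem follows. □

### 2.3 Approximation of Smooth Functions

We next pass from a table of samples to a function. Let $N\ge4$ be a power of two and $Z=\{0,\dots,N-1\}^d$. For $T:Z\to\mathbb R$, the discrete de la Vallée Poussin mean is
$$VT(y)=N^{-d}\sum_{z\in Z}\ \sum_{\nu\in\mathbb Z^d}T(z)\,\mu_\nu\cos\big(2\pi\nu\cdot(y-z/N)\big),\qquad\mu_\nu=\prod_i\min\big\{1,(2-4|\nu_i|/N)_+\big\}.$$
It recovers a trigonometric polynomial of degree at most $N/4$ in each variable from its samples. In one variable its kernel is twice one Fejér kernel minus another, and each of these is nonnegative with grid average $1$. Hence $\|VT\|_\infty\le3^d\|T\|_\infty$.

If a $1$-periodic function $f^\circ$ lies within $e_N$ of such a trigonometric polynomial, it follows that
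$$\|f^\circ-VT\|_\infty\le(1+3^d)\,e_N+3^d\max_z|f^\circ(z/N)-T(z)|.\tag{2.3.1}$$

**Lemma 2.3.1.** *Let $g$ be admissible, and let $T:Z\to\mathbb Z$ be computed by a system of size $m$ and height $H$. Suppose that $|T|\le2^L$, $dN\le2^L$ and $0<\eta\le1$. Then some $F\in\mathcal F(k,1;B)$, with*
$$k\le3m+\mathrm{poly}(d,L),\qquad B=\mathrm{poly}(d,H,L),$$
*satisfies $|F(x)-\eta\,VT(x/2)|\le2^{-L}$ on $[0,1]^d$.*

*Proof.* Write $\hat\varphi(\omega)=\int\varphi(z)e^{-i\omega z}dz$. Choose $\rho>0$ and $\tau\in\mathbb R$ so that $\gamma=\rho^{-1}e^{2\pi i\tau/\rho}\hat\varphi(2\pi/\rho)$ is real and positive. A change of variable gives
$$\int_{\mathbb R}\cos(2\pi v)\,\varphi\big(\rho(y-v)+\tau\big)\,dv=\gamma\cos2\pi y.$$

Let $U$ be a power of two. Truncate the integral to $[-U,U]$ and take a Riemann sum with step $U^{-2}$. Let $C_j$ be integers within $1$ of $U^2\cos(2\pi j/U^2)$. By Taylor's series they can be chosen computable from $j$ by a circuit of size $\mathrm{poly}(\log U)$. The decay and the Lipschitz bound of $\varphi$ give, for $|y|\le U/2$,
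$$\cos2\pi y=\frac1{\gamma U^4}\sum_{-U^3\le j<U^3}C_j\,\varphi\big(\rho(y-j/U^2)+\tau\big)+O_g(1/U).$$

Substitute this into $\eta VT(x/2)$. There the arguments satisfy $|y|\le dN/2$, and the coefficients of the cosines have total modulus at most $2^{(d+1)L}$. So with $\log_2U=(d+2)L+C_g$ we are within $2^{-L-1}$ of
$$\frac{\eta}{\gamma U^4N^{2d}}\sum_{z,\nu,j}I(z,\nu,j)\ \varphi\Big(\rho\Big(\frac{\nu\cdot x}2-\frac{\nu\cdot z}N-\frac j{U^2}\Big)+\tau\Big),\tag{2.3.2}$$
where $-N/2\le\nu_i<N/2$ and $I=T(z)\cdot N^d\mu_\nu\cdot C_j$ is an integer.

Now enlarge the given system in three steps.

1. Add free bits for the digits of $\nu_i+N/2$ and of $j+U^3$.
2. Add a circuit computing the digits of $\nu\cdot z+dN^2$, the digits of $|I|$, and the sign bit of $I$. Call the sign bit $s_1$.
3. Add the digits of two nonnegative integers $I',I''$, as long as those of $|I|$, and the equation $I'+I''+1=|I|$.

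These steps add $\mathrm{poly}(d,L)$ to the size and height. Each triple $(z,\nu,j)$ now occurs in exactly $|I|$ solutions. The argument of $\varphi$ in (2.3.2) has the form $\lambda_0(x)+\sum s_l\lambda_l(x)$. Thus (2.3.2) is a sum of the kind in Theorem 2.1.4, which we apply with error at most $2^{-L-1}$. □

**Theorem 2.3.2.** *Let $g$ be admissible, $d\ge1$ and $r>0$. There is a constant $C$ such that, for all $k\ge2$,*
$$E\big(\mathcal F(k,1;k^C)\big)\le C\,k^{-2r/d}.$$

*Proof.* Let $f\in\mathcal H^r$. By Whitney extension and a smooth cutoff, there is a $1$-periodic function $f^\circ$, with Hölder norm of order $r$ at most $C$, such that $f^\circ(x/2)=f(x)$ on the cube. Jackson's theorem gives $e_N\le CN^{-r}$.

Let $T(z)$ be a nearest integer to $N^rf^\circ(z/N)$, and put $\eta=N^{-r}$. By (2.3.1),
$$\|f^\circ-\eta VT\|_\infty\le CN^{-r}.$$

Put $R=\lceil r\rceil$. The $R$th differences of $f^\circ$ with step $1/N$ are $O(N^{-r})$. Hence the $R$th differences of $T$ along the first coordinate are integers bounded by a constant.

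Cut each grid line in that direction into segments of $\log_2N$ points, the last possibly shorter. On a segment, $T$ is determined by at most $R$ initial values, of $O(\log N)$ bits each, and by its $R$th differences, of $O(1)$ bits each. Thus $T$ is described by $O(N^d/\log N)$ words of $O(\log N)$ bits.

Lemma 2.2.1 stores these words in a system of size and height $O(N^{d/2})$. Circuits of size $\mathrm{poly}(\log N)$ compute the address from $z$, and compute $T(z)$ from $z$ and the word. So $T$ is computed by a system of size and height $O(N^{d/2})$.

Apply Lemma 2.3.1 with $L$ a large multiple of $\log N$. It gives error $O(N^{-r})$ with index dimension at most $C'N^{d/2}$ and $B=\mathrm{poly}(N)$. Take the largest power of two $N$ for which $C'N^{d/2}\le k$. For the finitely many $k$ that allow no $N\ge4$, take $F=0$. □

Guss's Theorem 2.1.2 embeds a discrete network in a functional network of the same depth. If a small error is allowed, one affine layer suffices at polynomial cost.

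**Corollary 2.3.3.** *Let $g$ be admissible, and let $\mathcal N$ be a discrete ReLU network of any depth with rational weights and description length $S\ge d$ bits. For every $L\ge1$, some $F\in\mathcal F(k,1;B)$ with $k,B=\mathrm{poly}(S,L)$ lies within $2^{-L}$ of $\mathcal N$ on $[0,1]^d$. The polynomial depends only on $g$.*

*Proof.* Let $f^\circ(y)=\mathcal N(2\|y_1\|,\dots,2\|y_d\|)$, where $\|\cdot\|$ is distance to $\mathbb Z$. Its supremum and Lipschitz constant are at most $2^{\mathrm{poly}(S)}$. Jackson's theorem in each variable gives $e_N\le2^{\mathrm{poly}(S)}/N$.

Take $\eta=2^{-L-2d-2}$ and $T(z)=\lfloor f^\circ(z/N)/\eta\rfloor$. By (2.3.1), some $N=2^{\mathrm{poly}(S,L)}$ gives $\|f^\circ-\eta VT\|_\infty\le2^{-L-1}$. Exact rational arithmetic computes $T$ in polynomial time, and hence by a circuit of polynomial size. Apply Lemma 2.3.1 with a sufficiently large precision parameter of size $\mathrm{poly}(S,L)$. □

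## 3 Limits of Functional Neural Networks

Our lower bounds count sign patterns, following (Goldberg and Jerrum, 1995) and (Bartlett, Maiorov and Meir, 1998). We use Warren's bound in the form given by Goldberg and Jerrum:

> If $M\ge W$, then $M$ real polynomials of degree at most $D\ge1$ in $W$ variables take at most $(8eDM/W)^W$ sign vectors in $\{-,0,+\}^M$.

We also use the standard test functions. For an integer $u\ge1$, cut $[0,1]^d$ into $u^d$ equal cubes and put a smooth bump of height $\pm c_0u^{-r}$ in each. For small $c_0$, all these functions lie in $\mathcal H^r$. Therefore
$$E(\mathcal G)<\tfrac12c_0u^{-r}\ \Longrightarrow\ \mathcal G\text{ realizes all sign patterns at the }u^d\text{ centres, with }|F|\ge\tfrac12c_0u^{-r}\text{ there}.\tag{3.0.1}$$
In particular $E(\mathcal G)\ge c\,(1+\mathrm{VC}(\mathcal G))^{-r/d}$.

Finally, tanh lies uniformly within $O(2^{-L})$ of a piecewise polynomial with $O(L)$ pieces, degree $L$, and coefficients at most $2^{\mathrm{poly}(L)}$. Take $\pm1$ outside $[-L,L]$, and Taylor polynomials at the midpoints of unit intervals inside. Cauchy's estimate applies because tanh is bounded on $|\operatorname{Im}z|\le1$.

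### 3.1 Affine Weights

**Lemma 3.1.1.** *If $g$ is piecewise polynomial with at most $J\ge1$ breakpoints and degree at most $D\ge1$, then, with an absolute constant $C$,*
$$\mathrm{VC}(\mathcal F(k,1))\le C\,dk\,\big(k+\log(JD)\big).$$

*Proof.* Let $\theta\in\mathbb R^W$ be the coefficient vector, where $W=(d+2)(k+1)$. For fixed $x$, the input to the activation is $\ell_0+t\cdot\ell$, with each $\ell_j$ linear in $\theta$. Consider the at most $k+2^kJ$ affine functions of $\theta$
$$\ell_j\quad(1\le j\le k),\qquad\ell_0+s\cdot\ell-\tau\quad(s\in\{0,1\}^k,\ \tau\text{ a breakpoint}),$$
and fix their signs.

A variable $t_j$ with $\ell_j=0$ integrates trivially. For the others use (2.1.1) and
$$\int_0^1t\,G(z+t\ell)\,dt=\frac{G^{[1]}(z+\ell)}\ell-\frac{G^{[2]}(z+\ell)-G^{[2]}(z)}{\ell^2}.$$
The primitives of $g$ have the same breakpoints as $g$. So the fixed signs determine which polynomial piece is used at each vertex. It follows that $F(x)\prod_{j\ge1,\ \ell_j\ne0}\ell_j^2$ is given by one polynomial in $\theta$, of degree at most $D+3k+2$.

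Suppose that $M\ge W$ points are shattered. Apply Warren's bound to the affine functions, and then to these polynomials for each choice of signs. We get
$$2^M\le\Big(\frac{8eM(k+2^kJ)}W\Big)^W\Big(\frac{8eM(D+3k+2)}W\Big)^W.$$
Taking logarithms gives $M/W\le2\log_2(M/W)+O(k+\log(JD))$, which proves the lemma. □

**Theorem 3.1.2.** *(a) Let $g$ be piecewise polynomial and not almost everywhere a polynomial. Then, for $k\ge k_0(g)$,*
$$\mathrm{VC}(\mathcal F(k,1))\asymp dk^2,\qquad E(\mathcal F(k,1))\asymp k^{-2r/d}.$$
*The constants in the first relation depend only on $g$.*

*(b) Let $g=\tanh$, and let $C$ be as in Theorem 2.3.2. For large $k$ and $k^C\le B\le2^k$, we have $E(\mathcal F(k,1;B))\asymp k^{-2r/d}$.*

*Proof.* Part (a) combines Theorems 2.2.2 and 2.3.2 with Lemma 3.1.1 and (3.0.1).

In (b) only the lower bound remains. We have $|a(t)|\le(k+1)2^{2^k}$. Replacing tanh by a piecewise polynomial with $J,D=O(2^k)$ therefore changes every output by at most $2^{-k}$. By Lemma 3.1.1 the new class still has VC dimension $O(dk^2)$. Hence $E(\mathcal F(k,1;B))\ge ck^{-2r/d}-2^{-k}$. □

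### 3.2 A Scalar Index

We now show that high degree in a scalar index cannot imitate this construction. Counting the bits in the coefficients is not enough, since each coefficient may have $\mathrm{poly}(n)$ of them. A direct use of Warren's bound is not enough either. For ReLU the output is a signed sum over as many as $n$ roots, and eliminating them costs degree exponential in $n$.

Instead we approximate the individual roots by rational functions of the coefficients of low degree. The ingredients are an approximation of the sign function in the manner of Newman (1964), and the use of symmetric functions to operate on roots without finding them, as in (Andrews and Wigderson, 2024).

**Lemma 3.2.1.** *Fix integers $\nu,Q,Q',Y\ge2$ and a complex number $\omega$ with $|\omega|=1$. Consider the monic polynomials of degree $\nu$ whose roots satisfy, for $i\ne l$,*
$$|\alpha_i|\le2^Q,\qquad|\alpha_i-\alpha_l|\ge2^{-Q},\qquad|\operatorname{Re}\omega(\alpha_i-\alpha_l)|\ge\frac{|\alpha_i-\alpha_l|}{4Y}.\tag{3.2.1}$$
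*Number the roots by increasing $\operatorname{Re}\omega\alpha_i$. There are complex rational functions $z_1,\dots,z_\nu$ of the coefficients, of degree $\mathrm{poly}(\nu,Q,Q',Y)$, such that at every such polynomial the denominators are nonzero and $|z_e-\alpha_e|\le2^{-Q'}$.*

*Proof.* Put
$$A(z)=\prod_{|j|\le Q+1}(z+2^j)^K,\qquad S(z)=\frac{A(z)-A(-z)}{A(z)+A(-z)}.$$
Suppose $2^{-Q}\le|z|\le2^{Q+1}$ and $\operatorname{Re}z\ge|z|/(4Y)$. Every factor of $A(-z)/A(z)$ has modulus at most $1$. For $v=2^j$ with $v\le|z|\le2v$,
$$\Big|\frac{v-z}{v+z}\Big|^2=1-\frac{4v\operatorname{Re}z}{|v+z|^2}\le1-\frac2{9Y}.$$
So $|A(-z)/A(z)|\le e^{-K/(9Y)}$, and $|S(z)-1|\le4e^{-K/(9Y)}$ once $K\ge9Y$.

The function $S$ is odd and $S(0)=0$. Hence $\rho_i=\sum_lS(\omega(\alpha_i-\alpha_l))$ is within $4\nu e^{-K/(9Y)}$ of $2i-\nu-1$. Let $L_1,\dots,L_\nu$ be the Lagrange basis for these $\nu$ integers, and put
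$$z_e=\sum_i\alpha_i\,L_e(\rho_i).$$
Since $|L_e'|\le2^{\mathrm{poly}(\nu)}$ on the disc of radius $\nu$, some $K=\mathrm{poly}(\nu,Q,Q',Y)$ gives the required accuracy.

The formula for $z_e$ is symmetric in the roots. Its denominators are cleared by the symmetric polynomial
$$\prod_{i,l}\Big(A\big(\omega(\alpha_i-\alpha_l)\big)+A\big(\omega(\alpha_l-\alpha_i)\big)\Big)^\nu,$$
which has polynomial degree and is nonzero under (3.2.1). A symmetric polynomial in the roots is a polynomial of no greater degree in the coefficients. This proves the lemma. □

**Theorem 3.2.2.** *Let $g$ be tanh or ReLU. For all $n,B\ge2$,*
$$E\big(\mathcal F(1,n;B)\big)\ge c\,\big(n\log(nB)\big)^{-r/d}.$$

*Proof.* In this proof $\mathrm{poly}$ means $\mathrm{poly}(n,B)$, and $W=(d+2)(n+1)$. Suppose the class realizes every sign pattern on $M\ge W$ points $x_1,\dots,x_M$, with $|F(x_i)|\ge2^{-B}$. We claim that
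$$M\le CW\log(nB).\tag{3.2.2}$$

*Step 1: perturbation.* Put $\nu=n+1$ and $\delta=2^{-2B}/(12\nu)$. Choose
$$\tilde g(z)=G_0(z)+\sum_{j=1}^JG_j(z)\,\mathbf 1[z>\tau_j]$$
within $\delta$ of $g$. Here $J$, the $|\tau_j|$ and the degrees of the polynomials $G_j$ are $\mathrm{poly}$, and the coefficients of the $G_j$ are at most $2^{\mathrm{poly}}$.

Put $Y=100\nu^2J$. Given a network and a number $y\in\{1/Y,2/Y,\dots,1\}$, let
$$p_i(t)=w(t)\cdot x_i+b(t)+\delta(t^\nu+y),\qquad P_{ij}=(p_i-\tau_j)/\delta.$$
Each $P_{ij}$ is monic of degree $\nu$, with coefficients affine in the parameter vector $\theta$. Since $g$ is $1$-Lipschitz and $|a|\le\nu2^B$,
$$\Big|F(x_i)-\int_0^1a\,\tilde g(p_i)\,dt\Big|\le2^{-B-2}.\tag{3.2.3}$$

*Step 2: most points satisfy (3.2.1).* For monic $P$ of degree $\nu$, the discriminant of $P+y$ has modulus $\nu^\nu\prod_{P'(\zeta)=0}|P(\zeta)+y|$. Each factor is below $1/(2Y)$ for at most one candidate $y$. So, for a given $i$, all but $\nu J$ candidates make every $P_{ij}$ have discriminant of modulus at least $(2Y)^{-\nu}$. By averaging, one candidate does so for at least $99\%$ of the indices $i$.

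Cauchy's root bound is $2^{\mathrm{poly}}$, and the discriminant is the product of the squared root differences. Thus for these $i$ the first two conditions of (3.2.1) hold with a fixed $Q=\mathrm{poly}$.

Next consider the directions $\omega$ with arguments $1/Y,2/Y,\dots,1$. For each pair of distinct roots, at most one of them rotates their difference to an angle of less than $1/(2Y)$ from the imaginary axis. All the others satisfy the third condition for that pair. There are fewer than $\nu^2J$ pairs for each $i$, so we may average again.

We conclude that for each network some pair $(y,\omega)$ makes (3.2.1) hold for all $j$ and for at least $98\%$ of the indices $i$. Call those indices good.

*Step 3: a rational formula at good points.* Fix $y$, $\omega$ and the set of good indices. Apply Lemma 3.2.1 to each $P_{ij}$ with $i$ good, taking $Q'\ge Q+3$. The real and imaginary parts of each $z_e$ are real rational functions of $\theta$ with positive denominators. Record the signs of
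$$(\operatorname{Im}z_e)^2-2^{-2Q-4},\qquad\operatorname{Re}z_e,\qquad\operatorname{Re}z_e-1.\tag{3.2.4}$$

A nonreal root has imaginary part of modulus at least $2^{-Q-1}$, because its conjugate is also a root. Thus the first sign identifies the real roots. They are simple, and their numbering is increasing because $\operatorname{Re}\omega>0$. This determines the intervals between them on which the monic polynomial $P_{ij}$ is positive.

Consequently $\int_0^1a\,G_j(p_i)\,\mathbf 1[P_{ij}>0]\,dt$ is a fixed signed sum of values of the polynomial $\int_0^ta\,G_j(p_i)$. The values are taken at $0$, at $1$, and at the real roots clipped to $[0,1]$.

Replace each clipped root by the clipped value of $\operatorname{Re}z_e$. The signs (3.2.4) tell us whether that value is $0$, $1$ or $\operatorname{Re}z_e$. The total error is $2^{\mathrm{poly}-Q'}$, which is below $2^{-B-2}$ for some $Q'=\mathrm{poly}$. By (3.2.3), once the signs (3.2.4) are fixed, $F(x_i)$ has the sign of one polynomial in $\theta$ of degree $\mathrm{poly}$.

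*Step 4: counting.* There are $Y^2$ pairs $(y,\omega)$. The bad indices, together with the output signs at them, can be chosen in at most $\sum_{l\le M/50}\binom Ml2^l\le2^{M/2}$ ways. Apply Warren's bound to the at most $3\nu JM$ numerators in (3.2.4), and then to the output polynomials. This gives
$$2^M\le Y^2\,2^{M/2}\,(\mathrm{poly}\cdot M/W)^{2W},$$
and (3.2.2) follows.

To finish, enlarge $B$ to $B'=C_1nB$, and let $u$ be the least integer with $u^d>CW\log(nB')$. If the constant $C_1$ is large, then $\frac12c_0u^{-r}\ge2^{-B'}$. Now (3.0.1) and (3.2.2) show that $E(\mathcal F(1,n;B'))\ge\frac12c_0u^{-r}$, which proves the theorem. □

For tanh the exponent $r/d$ is attained. The proof combines the small-weight method of (Mhaskar, 1996) with Kronecker substitution.

**Theorem 3.2.3.** *If $g=\tanh$, there is a constant $C$ such that $E(\mathcal F(1,n;n^C))\le Cn^{-r/d}$ for all $n\ge2$.*

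*Proof.* We may assume $n$ is large. Let $m$ be the largest integer with $(m+1)^d\le n+1$. By Jackson's theorem, $f\in\mathcal H^r$ lies within $Cm^{-r}$ of a polynomial $\sum_{|\alpha|\le m}P_\alpha x^\alpha$. This polynomial is bounded on the cube, so $|P_\alpha|\le C^m$.

Choose $z_0$ with $\tanh z_0=1/(m!+1)$. The derivative $g^{(j)}$ is an integer polynomial in tanh of degree $j+1$, with leading coefficient $\pm j!$. By the rational root theorem it is nonzero at $z_0$ for $j\le m$. Hence $|g^{(j)}(z_0)|\ge(m!+1)^{-m-1}$.

Take $b=z_0$ and $w_i(t)=\varepsilon\,t^{(m+1)^{i-1}}$. The exponents $e(\alpha)=\sum_i\alpha_i(m+1)^{i-1}$, for $|\alpha|\le m$, are distinct and at most $n$. Choose $a$ of degree at most $n$ with
$$\int_0^1a(t)\,t^{e(\alpha)}\,dt=\frac{\alpha!\,P_\alpha}{\varepsilon^{|\alpha|}\,g^{(|\alpha|)}(z_0)},$$
and with its other moments of order at most $n$ equal to zero. Cramer's rule for the Hilbert matrix bounds its coefficients by $2^{\mathrm{poly}(n)}\varepsilon^{-m}$.

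Expanding $g$ to order $m$ at $z_0$ gives $F(x)=\sum P_\alpha x^\alpha+O(2^{\mathrm{poly}(n)}\varepsilon)$. A suitable $\varepsilon=2^{-\mathrm{poly}(n)}$ completes the proof. □

## 4 Conclusion

We asked whether the coefficients of a functional layer are better spent on degree or on dimension. For tanh networks with one hidden layer and coefficients of size $2^{\mathrm{poly}(W)}$, the optimal exponent is $r/d$ with a scalar index and $2r/d$ with affine weights on a cube. With ReLU, one affine layer matches the optimal rate of discrete ReLU networks of unrestricted depth. For fixed $d$ it also has their quadratic VC dimension.

The saving is in parameters only. Our coefficients are large and depend discontinuously on the target. Evaluation is also hard in general: with the threshold activation, (1.2.1) includes the volume of a cube cut by a half-space, whose exact computation is #P-hard (Dyer and Frieze, 1988). We make no claim that gradient descent finds these networks.

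### 4.1 Future Work

Theorems 3.1.2(b) and 3.2.2 restrict the size of the coefficients, and we do not know whether this is necessary. A logarithm separates Theorems 3.2.2 and 3.2.3. It also remains to decide whether Theorem 3.2.2 extends to every fixed index dimension.
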